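# The Complexity of Minimizing Eccentricity Metrics for k-Source Spanning Trees: Tight Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Three of the six standard cost metrics for k-source spanning trees can be minimized in polynomial time. The known algorithms take about $mn$ steps on a graph with $n$ vertices and $m$ edges. This bound dates from 1979 for the best known special case, the minimum diameter spanning tree or absolute center problem. We prove that, under the Strong Exponential Time Hypothesis (SETH), it cannot be improved by a polynomial factor at any edge density. The lower bound uses integer lengths of size $O(n)$. It holds with two sources for the sum of source eccentricities, and with all vertices as sources for the other two metrics. When $m\ge n^{1+\Omega(1)}$, it holds even if all distances are given. Under the same hypothesis, for every $\varepsilon>0$ there is a constant treewidth for which these problems cannot be solved in time $O(n^{2-\varepsilon})$. There is also a constant dimension in which a Euclidean minimum diameter spanning tree cannot be found in time $O(n^{3-\varepsilon})$.

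## 1 Introduction

When several senders multicast over one shared tree, the quality of the tree is measured by combining the delays between senders and receivers. Connamacher and Proskurowski [9] completed the classification of the six metrics that combine these delays by sums and maxima. Three are $\mathcal{NP}$-hard to minimize. The other three are minimized by a shortest paths tree rooted at a suitable point, which may lie inside an edge. They left open how far the resulting algorithms can be streamlined.

A graph has $O(mn)$ essentially different roots, and the known algorithms spend about constant time on each. This paper shows that, under SETH, no method does substantially better.

**k-Source Eccentricity Spanning Tree Problems**

*Instance:* A connected graph $G=(V,E)$ with $n$ vertices, $m$ edges and positive edge lengths, a set $S\subseteq V$ of $k$ sources, and a number $K$.

*Question:* Does some spanning tree $T$ of $G$ have $cost(T)\le K$?

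Table 1 gives the metrics, named and numbered as in [9]. We write $n$-SVET for k-SVET with $S=V$. With $S=V$, k-MEST is the Minimum Diameter Spanning Tree problem (MDST).

| Problem | Cost metric | Upper bound | Lower bound under SETH (this paper) |
|---|---|---|---|
| k-SVET | $cost_4=\sum_{v\in V}\max_{s\in S}d_T(s,v)$ | $O(mn\log n)$ [10] | $(mn)^{1-o(1)}$ for $k=n$ |
| k-SSET | $cost_5=\sum_{s\in S}\max_{v\in V}d_T(s,v)$ | $O(mn\log n)$ [10] | $(mn)^{1-o(1)}$ for $k=2$ |
| k-MEST | $cost_6=\max_{s\in S,v\in V}d_T(s,v)$ | $O(mn+n^2\log n)$ [24] | $(mn)^{1-o(1)}$ for $k=n$ |

Table 1: The Tractable Problems and Their Running Times

The first algorithms for k-MEST appear in [17, 20]. MDST is equivalent [12] to Hakimi's absolute center problem [11], which Kariv and Hakimi [16] solved in time $O(mn+n^2\log n)$ from the distance matrix. For points in $\mathbb{R}^d$, Ho, Lee, Chang and Wong [13] solved MDST in time $O(n^3)$. Chan [8] lowered the exponent by an amount of order $1/d^2$.

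We know of no earlier lower bound of order $mn$ for any of these problems. The closest work concerns centers restricted to vertices. Finding such a center is subcubic equivalent to all-pairs shortest paths [2], and its quadratic lower bounds rest on a hitting set conjecture [1, 3]. Bounds of order $mn$ for other distance problems have been derived from hypotheses about weighted cycles and cliques [4, 18]. A cubic bound for all-pairs shortest paths cannot be derived from SETH by a deterministic reduction unless a nondeterministic variant of SETH fails [7].

Allowing the center to lie inside an edge changes this picture in three ways, all under SETH.

- On general graphs the bound $mn$ is tight at every density. On dense graphs the problems remain cubic even when the distance matrix is given (Theorem 2.6).
- As a constant bound on the treewidth grows, the exponent tends to 2 (Theorem 2.8). In contrast, the radius and diameter [3], and even the continuous diameter and mean distance [6], take almost linear time for every fixed treewidth.
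- As a constant dimension grows, the exponent of Euclidean MDST tends to 3 (Theorem 2.10). Chan's saving must therefore vanish with the dimension.

The idea is that choosing a root involves three choices: two endpoints and a position between them. We let each choice set one part of the variables of a formula. Splitting the variables in this way is due to Williams [23] and Pătraşcu and Williams [21]. Representing clauses by a small layer of vertices follows Roditty and Vassilevska Williams [22]. Section 2 proves the lower bounds. Section 3 gives the matching upper bounds and shows that a cubic bound for k-MEST with given distances requires many sources.

We close this section with definitions. A *point* of $G$ is a vertex or a position inside an edge. If $\chi$ lies at distance $t$ from $p$ on an edge $pq$ of length $l$, then
$$d(\chi,v)=\min\{t+d(p,v),\ l-t+d(q,v)\}.$$
For $U\subseteq V$, let $ecc_U(\chi)=\max_{u\in U}d(\chi,u)$, and let $ecc=ecc_V$. Running times refer to a RAM with $O(\log n)$-bit words, and $\tilde O$ hides polylogarithmic factors. SETH [14] states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. Our reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

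## 2 The Lower Bounds

### 2.1 Points and Orthogonal Triples

The first lemma turns each tree problem into the search for one point. It is essentially contained in [9, 12, 20].

**Lemma 2.1.** *The minimum values of $cost_4$, $cost_5$ and $cost_6$ are, respectively, the minima over all points $\chi$ of*
$$\sum_{v\in V}d(\chi,v)+n\cdot ecc_S(\chi),\qquad \sum_{s\in S}d(\chi,s)+k\cdot ecc(\chi),\qquad ecc_S(\chi)+ecc(\chi).$$

*Proof.* Given $\chi$, make it a vertex and take a shortest paths tree from it. If the new vertex is a leaf, delete it. This gives a spanning tree $T$ of $G$ with $d_T(u,v)\le d(u,\chi)+d(\chi,v)$. The three costs of $T$ are thus at most the three expressions.

Conversely, let $T$ be a spanning tree and $U$ a nonempty set of vertices. Let $\chi_U$ be the midpoint of a longest path of $T$ with both ends in $U$, and let $R$ be half its length. Every vertex of $U$ is within $R$ of $\chi_U$ in $T$. From any $v$, the path to one of the two ends passes through $\chi_U$. Hence
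$$\max_{u\in U}d_T(v,u)=d_T(v,\chi_U)+R\ \ge\ d(v,\chi_U)+ecc_U(\chi_U).$$
Take $U=S$ for $cost_4$ and $cost_6$, and $U=V$ for $cost_5$. $\square$

We reduce from the following problem.

**Orthogonal Triple**

*Instance:* Lists $X,Y,Z$ of vectors in $\{0,1\}^D$.

*Question:* Are there $x\in X$, $y\in Y$, $z\in Z$ with $x_gy_gz_g=0$ for every coordinate $g$?

The next lemma is the standard reduction of [21, 23].

**Lemma 2.2.** *Assume SETH, and let $0\le\theta\le1$, $0<\gamma\le 1$ and $\varepsilon>0$. There is a constant $c$ such that Orthogonal Triple cannot be solved in time $O(M^{1+\theta+\gamma-\varepsilon})$ on instances with*
$$|X|\le M,\qquad |Y|\le M^\theta,\qquad |Z|\le M^\gamma,\qquad D\le c\log_2 M.$$
*For $\theta=0$, we may assume that $Y$ consists of the all-ones vector.*

*Proof.* By the sparsification lemma [15], SETH implies that for every $\delta>0$ there is a $c'$ such that satisfiability of formulas with $\nu$ variables and $c'\nu$ clauses cannot be decided in time $O(2^{(1-\delta)\nu})$.

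Split the variables in the proportion $1:\theta:\gamma$, rounding the last two parts down. For each assignment to one part, form the vector with a 1 for each clause that this assignment does not satisfy. Orthogonal triples are exactly the satisfying assignments, and $M=\Theta(2^{\nu/(1+\theta+\gamma)})$. If $\theta=0$, the second part is empty and its one assignment satisfies no clause. $\square$

### 2.2 Ladders

The reductions for graphs share one construction, which we call a *ladder*. It is specified by positive integers $N$ and $\Delta$ and the following data.

- Equally many *left* and *right* vertices, and a nonempty set of *rungs*, each joining a left vertex to a right vertex.
- *Hubs* $P_g$ and $Q_g$ for $g=0,\dots,D$. Each left or right vertex $v$ has integer offsets $0\le u(v,g)\le\Delta$, with $u(v,0)=0$.
- *Slots* $j=1,\dots,N$. Slot $j$ has position $t_j=20j$ and an integer *height* $h_j$, where $0\le h_j\le N$ and $|h_{j+1}-h_j|\le1$.
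- *Witness* vertices. Each witness $w$ has a *group* in $\{0,\dots,D\}$, a *home* slot $j(w)$, and integers $\lambda_w,\rho_w\in[-\Delta,\Delta]$.
- Two *guard* vertices and at least one pair of *pad* vertices.

Put $B=100(N+\Delta)$ and $C=8B$. The edges are as follows; see Figure 1.

1. Every rung has length $4B$.
2. Every left vertex $p$ is joined to every $P_g$ with length $B+u(p,g)$. Every right vertex $q$ is joined to every $Q_g$ with length $B+u(q,g)$.
3. A witness $w$ with group $g$ and home $j$ is joined to $P_g$ with length $5B+h_j-t_j+\lambda_w$, and to $Q_g$ with length $5B+h_j+t_j+\rho_w$.
4. One guard is joined to $P_0$ with length $5B+h_N-t_N$. The other is joined to $Q_0$ with length $5B+h_1+t_1$.
5. In each pair of pads, one is joined to $P_0$ and the other to $Q_0$, with length 1.

The lengths in items 3 and 4 are within $21N+\Delta\le B/4$ of $5B$.

```
                  w
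      about 5B  /   \  about 5B
             P_g     Q_g
      about B |       | about B
              p---χ---q
                 4B
```

Figure 1: A rung, one pair of hubs, and a witness.

Let $\chi_{pq}(t)$ be the point of the rung $pq$ at signed distance $t$ from its midpoint, with positive $t$ toward the right vertex $q$. Call this point *central* if $|t|\le B$. When the rung is understood, a witness $w$ of group $g$ has the two values
$$\alpha_w=u(p,g)+\lambda_w,\qquad \beta_w=u(q,g)+\rho_w .$$

The next lemma lists the distances that we need.

**Lemma 2.3.** *In a ladder, the following hold.*

*(a) A central point $\chi_{pq}(t)$ has distance $2B+t$ to $p$, distance $3B+t+u(p,g)$ to $P_g$, and distance $4B+t$ to every other left vertex. The same holds on the right with $-t$ in place of $t$.*

*(b) Its distances to the guards are $C+h_N+t-t_N$ and $C+h_1+t_1-t$. Its distance to a witness $w$ with home $j$ is*
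$$C+h_j+\min\{t-t_j+\alpha_w,\ t_j-t+\beta_w\}.$$
*All other vertices are within $5B$ of it.*

*(c) Every point that is not central has eccentricity at least $C+3B/4$.*

*(d) The distances from any point to the two pads of a pair sum to at least $6B+2$, with equality for central points.*

*Proof.* (a) The stated values are lengths of routes through $p$, and are at most $5B$. A route that traverses a whole rung or a whole witness edge has length at least $B+4B$. Every other route to the left side passes through $p$ and then uses only edges of item 2. These have lengths between $B$ and $B+\Delta$, so the stated routes are shortest.

(b) Witnesses, guards and pads are adjacent only to hubs, so this follows from (a).

(c) It suffices to show that the point is at distance at least $4B$ from $P_0$ or $Q_0$ and is not on the guard edge at that hub. Suppose that it lies on a rung, say with $t>B$. A route to $P_0$ through $p$ has length at least $3B+t$, and a shortest route through $q$ traverses another whole rung or a witness edge. Otherwise, by symmetry, the point lies on an edge incident with some $P_g$. Every route from it to $Q_0$ then traverses a whole rung or a whole witness edge.

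(d) We have $d(P_0,Q_0)=6B$, so the two pads are at distance $6B+2$. Equality for central points follows from (a). $\square$

Fix a rung. The *excess* of a witness $w$ at slot $i$ is
$$f(w,i)=\min\{t_i-t_{j(w)}+\alpha_w,\ t_{j(w)}-t_i+\beta_w\}.$$
Slot $i$ is *free* on the rung if $f(w,i)\le-|i-j(w)|$ for every witness $w$. It is *blocked* on the rung if some witness with home $i$ has $\alpha_w,\beta_w\ge18$.

A ladder is *open* if some slot is free on some rung. It is *closed* if every slot is blocked on every rung. These notions do not depend on the heights or the pads.

**Lemma 2.4.** *If slot $i$ is free on $pq$, then $ecc(\chi_{pq}(t_i))\le C+h_i$. In a closed ladder, every central point satisfies*
$$ecc(\chi_{pq}(t))\ge C+h_j+7+|t-t_j|/10,$$
*where $t_j$ is a slot position nearest to $t$.*

*Proof.* Let $i$ be free. The point $\chi_{pq}(t_i)$ is central, since $t_i\le B$. A witness with home $j$ is at distance at most $C+h_j-|i-j|\le C+h_i$ from it. The guards are at distances $C+h_N-20(N-i)$ and $C+h_1-20(i-1)$, and both are at most $C+h_i$.

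Now let the ladder be closed, and put $\tau=|t-t_j|$. If $\tau\le10$, a witness blocking slot $j$ is at distance at least $C+h_j+18-\tau$. If $\tau>10$, then $t<t_1$ or $t>t_N$, and a guard is at distance $C+h_j+\tau$. Both values are at least $C+h_j+7+\tau/10$. $\square$

Each of our three problems can tell open ladders from closed ones. For $n$-SVET, the sum of distances varies along a rung by much more than the gap in Lemma 2.4. The heights are there to cancel this variation.

**Lemma 2.5.** *Suppose that all data of a ladder except the heights are given. Let $n'$ be the number of vertices that are not pads, and assume $n\ge200\Delta n'$. For each of MDST, 2-SSET and $n$-SVET, one can compute in time $O(N+n+m)$ heights, sources and a bound $K$ with the following property. The optimum is at most $K$ if the ladder is open, and exceeds $K$ if it is closed.*

*Proof.* For MDST, take all heights zero and $K=2C$. By Lemmas 2.3 and 2.4, the minimum eccentricity is at most $C$ in an open ladder and at least $C+7$ in a closed one. Apply Lemma 2.1.

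For 2-SSET, take the same heights, let the sources be a pair of pads, and put $K=6B+2+2C$. The claim follows in the same way, using Lemma 2.3(d).

For $n$-SVET, we must examine $F(\chi)=\sum_v d(\chi,v)+n\cdot ecc(\chi)$. Define
$$\mu(t)=\sum_{\text{witnesses }w}|t-t_{j(w)}|,\qquad h_j=\lfloor\mu(t_j)/n\rfloor .$$
The slope of $\mu$ is at most $n'\le n/200$ in absolute value, and $\mu(t_j)\le20Nn'$. The heights are therefore admissible. They can be computed with prefix sums.

Consider a central point $\chi=\chi_{pq}(t)$. Pair $p$ with $q$, the other left vertices with the other right vertices, $P_g$ with $Q_g$, and the guards with each other. In these pairs and in the pairs of pads, the terms $\pm t$ of Lemma 2.3 cancel. The offsets contribute at most $2\Delta$ for each pair of hubs. A witness with home $j$ contributes $C+h_j-|t-t_j|$, with an error of at most $2\Delta$. Hence
$$\Big|\sum_v d(\chi,v)-\big(A-\mu(t)\big)\Big|\le2\Delta n'\le n/100,$$
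where $A$ does not depend on the point and is computable in linear time. Separating the pads from the other vertices, we have
$$A=(3B+1)(n-n')+A'\quad\text{with}\quad A'\le9Bn'.$$
Put $K=A+n(C+1)$.

If slot $i$ is free on $pq$, then
$$F(\chi_{pq}(t_i))\le A-\mu(t_i)+n/100+n(C+h_i)\le K.$$

Suppose that the ladder is closed. For a central point, let $t_j$ be the nearest slot position and $\tau=|t-t_j|$. Then $\mu(t)\le n(h_j+1)+n\tau/200$, and so
$$F\ge A-\mu(t)-n/100+n(C+h_j+7+\tau/10)\ge A+n(C+5)>K.$$
For any other point, parts (c) and (d) of Lemma 2.3 give
$$F\ge(3B+1)(n-n')+n(C+3B/4)\ge A+nC+nB\left(\tfrac34-\tfrac9{200}\right)>K.\qquad\square$$

### 2.3 General Graphs

We can now prove the main theorem. The parameter $\theta$ controls the density, and $\gamma$ controls the size of the lengths.

**Theorem 2.6.** *Assume SETH, and let $0\le\theta\le1$, $0<\gamma\le1$ and $\varepsilon>0$. None of MDST, 2-SSET and $n$-SVET can be solved in time $O(n^{1+\theta+\gamma-\varepsilon})$ on graphs with $O(n^{1+\theta})$ edges and integer lengths $O(n^\gamma)$. If $\theta+\gamma>1$, this remains true when the distance matrix is part of the input.*

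*Proof.* We may assume that $\varepsilon<\gamma$ and, for the last statement, that $\varepsilon<\theta+\gamma-1$. Take an instance from Lemma 2.2, applied with $\varepsilon/2$, and write $Z=(z^1,\dots,z^N)$.

Build a ladder with $\Delta=18$. It has a left vertex $p_x$ for each $x\in X$, a right vertex $q_y$ for each $y\in Y$, and all rungs $p_xq_y$. For $g=1,\dots,D$, put
$$u(p_x,g)=18x_g,\qquad u(q_y,g)=18y_g.$$
Fill up the smaller side with vertices that have zero offsets and no rungs. Whenever $z^j_g=1$, create a witness with group $g$, home $j$ and $\lambda_w=\rho_w=0$.

Consider slot $j$ on the rung $p_xq_y$. If $x_g=y_g=z^j_g=1$ for some $g$, the corresponding witness blocks the slot. Otherwise every witness with home $j$ has excess $\min\{18x_g,18y_g\}=0$ there. A witness with home $j'\ne j$ has excess at most $18-20|j-j'|\le-|j-j'|$. The slot is then free. Thus the ladder is open if an orthogonal triple exists, and closed otherwise.

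There are $n'=O(M\log M)$ vertices other than pads. Add pads so that $n=\Theta(M\log M)$, $n\ge200\Delta n'$ and $n\ge M(D+1)$. Then
$$m\le M^{1+\theta}+2M(D+1)+2n\le5n^{1+\theta},$$
and all lengths are $O(N)=O(n^\gamma)$. By Lemma 2.5, an algorithm with the stated running time would solve Orthogonal Triple in time $\tilde O(M^{1+\theta+\gamma-\varepsilon})$. This contradicts Lemma 2.2.

It remains to supply the distance matrix. Deleting the $O(\log M)$ hubs leaves isolated vertices and a complete bipartite graph with equal lengths, in which all distances are known. Any other shortest path passes through a hub. Running Dijkstra's algorithm from each hub thus yields the whole matrix in time $\tilde O(M^2)$, which is within the bound above. $\square$

**Corollary 2.7.** *Assume SETH, and let $\varepsilon>0$. None of k-SVET, k-SSET, k-MEST, MDST and the absolute center problem can be solved in time $O(n^{2+\theta-\varepsilon})$ on graphs with $O(n^{1+\theta})$ edges, for any $\theta\in[0,1]$. Here $k$ is part of the input and lengths are integers of size $O(n)$. In particular, none can be solved in time $O(mn^{1-\varepsilon})$, $O(m^{1-\varepsilon}n)$ or $O(n^{3-\varepsilon})$.*

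### 2.4 Graphs of Bounded Treewidth

The preceding ladder has two hubs for each coordinate. A constant number of hubs suffices if a whole block of coordinates is encoded as a shift along the rung.

We use the following notation here and in Section 2.5. Split the $D$ coordinates into $r$ blocks of at most $\lceil D/r\rceil$ each, and put
$$a=2^{\lceil D/r\rceil}\le2M^{c/r}.$$
Let $x[g]\in\{0,\dots,a-1\}$ be the number whose binary digits form block $g$ of the vector $x$.

**Theorem 2.8.** *Assume SETH, and let $0<\gamma\le1$ and $\varepsilon>0$. There is a constant $b$ such that none of MDST, 2-SSET and $n$-SVET can be solved in time $O(n^{1+\gamma-\varepsilon})$ on graphs of treewidth at most $b$ with integer lengths $O(n^\gamma)$.*

*Proof.* Assume $\varepsilon<\gamma$, and apply Lemma 2.2 with $\theta=0$ and $\varepsilon/2$. We must decide whether some $x\in X$ is orthogonal to some $z^i\in Z$.

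Build a ladder with groups $0,\dots,r$, with $\Delta=20a$, and with $N=2a|Z|$ slots. For each $x\in X$, create one rung $p_xq_x$. For $g=1,\dots,r$, put
$$u(p_x,g)=20x[g],\qquad u(q_x,g)=20(a-x[g]).$$

Slot $2ai$ represents $z^i$. For each $g\ge1$ and each $\xi\in\{0,\dots,a-1\}$ that shares a binary digit 1 with $z^i[g]$, create a witness with group $g$, home $2ai$, and
$$\lambda_w=18-20\xi,\qquad \rho_w=18-20(a-\xi).$$
Every remaining slot is the home of one witness of group 0 with $\lambda_w=\rho_w=18$, and so is blocked on every rung.

On the rung of $x$, the witness for $(i,g,\xi)$ has $\alpha_w=18+20(x[g]-\xi)$ and $\beta_w=18-20(x[g]-\xi)$. Therefore
$$f(w,j)=18-20\,\big|j-j(w)+x[g]-\xi\big|.$$
If $x$ is not orthogonal to $z^i$, some such witness has $\xi=x[g]$ and blocks slot $2ai$.

Suppose that $x$ is orthogonal to $z^i$, and let $j=2ai$. There are three kinds of witnesses.

- A witness with home $j$ has $\xi\ne x[g]$, so its excess at $j$ is negative.
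- A witness of group 0 has excess $18-20|j-j(w)|\le-|j-j(w)|$.
- Any other witness has $|j-j(w)|\ge2a$ and $|x[g]-\xi|\le a-1$. Its excess is at most $-10|j-j(w)|$.

Hence slot $j$ is free. The ladder is open if an orthogonal pair exists, and closed otherwise.

Deleting the hubs leaves a matching and isolated vertices, so the treewidth is at most $2r+3$. We have $n'=O(raM)$. Add pads so that $n=\Theta(ra^{2/\gamma}M)$ and $n\ge200\Delta n'$. The lengths are $O(aM^\gamma)=O(n^\gamma)$.

For a sufficiently large constant $r$, we have $n^{1+\gamma-\varepsilon}=O(M^{1+\gamma-\varepsilon/2})$. Lemmas 2.2 and 2.5 complete the proof. $\square$

Four hubs already suffice to encode 3SUM. In that problem we are given nonempty sets $A_1,A_2,A_3\subseteq\{1,\dots,U\}$ and ask whether $a_1+a_2=a_3$ for some $a_i\in A_i$. Expressing 3SUM by translated intervals is an idea from computational geometry [5].

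**Theorem 2.9.** *An instance of 3SUM with $n$ numbers reduces in time $O(n\log n)$ to MDST on a graph with $O(n)$ vertices, treewidth at most 5, and integer lengths $O(U)$.*

*Proof.* Take groups 0 and 1, $N=U$, $\Delta=20U$, zero heights and one pair of pads. Each $y\in A_2$ has a rung $p_yq_y$ with $u(p_y,1)=20y$ and $u(q_y,1)=20(U-y)$. All witnesses have home 1.

For consecutive elements $x<x'$ of $A_1\cup\{0,U+1\}$, create a witness of group 0 with $\lambda_w=20-20x$ and $\rho_w=20x'-20$. For consecutive elements $z<z'$ of $A_3\cup\{0,2U+1\}$, create a witness of group 1 with $\lambda_w=20-20z$ and $\rho_w=20z'-20-20U$.

Consider a central point at position $t=20s$ on the rung of $y$. By Lemma 2.3, both guards are within $C$ of it exactly when $1\le s\le U$. A witness of the first kind is farther than $C$ exactly when $x<s<x'$. One of the second kind is farther than $C$ exactly when $z<s+y<z'$.

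The point thus has eccentricity at most $C$ if and only if $s\in A_1$ and $s+y\in A_3$. Points that are not central have larger eccentricity. So the minimum diameter is at most $2C$ exactly when the instance has a solution. Deleting the four hubs leaves a forest. $\square$

### 2.5 Points in Euclidean Space

Here $G$ is the complete graph on $n$ points with Euclidean lengths. There are no hubs. Instead, a witness tests a block of coordinates through the direction in which it lies.

**Theorem 2.10.** *Assume SETH. For every $\varepsilon>0$ there is a constant $d$ such that MDST on $n$ points of $\mathbb{R}^d$ cannot be solved in time $O(n^{3-\varepsilon})$. This holds even for integer coordinates of $O(\log n)$ bits, and even for approximation within a factor of $1+n^{-3}$.*

*Proof.* Assume $\varepsilon<1$, and apply Lemma 2.2 with $\theta=\gamma=1$ and $\varepsilon/2$. We may assume that $X$ and $Y$ have no repetitions. We may also assume that $Z=(z^1,\dots,z^M)$ has exactly $M$ entries, none of them zero. Use $r\ge2c$ blocks as in Section 2.4.

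*The points.* Write $\mathbb{R}^{4r+1}$ as the orthogonal sum of a line with unit vector $e$ and $2r$ planes $\Pi_g,\Pi'_g$. Let $U_g(\xi)$ and $U'_g(\xi)$ be the unit vectors at angle $2\pi\xi/a$ in $\Pi_g$ and $\Pi'_g$. For a small $\eta>0$, fixed below, put
$$t_j=3\eta j,\qquad \kappa=\frac{2\eta}{1-\cos(2\pi/a)},\qquad \delta=\frac{5\sqrt2}{4}\,\kappa .$$
For $x\in X$ and $y\in Y$, create the points
$$p_x=-3e-\delta\sum_gU_g(x[g]),\qquad q_y=3e-\delta\sum_gU'_g(y[g]).$$
Create the two guards $s^-=-(8-t_M)e$ and $s^+=(8+t_1)e$.

Finally, consider every $j$, $g$ and $\xi,\zeta\in\{0,\dots,a-1\}$ such that $\xi$, $\zeta$ and $z^j[g]$ share a binary digit 1. Create a witness with home $j$ at
$$w=\Big(4+\tfrac54(2\eta-\kappa)\Big)v-\tfrac53t_je,\qquad\text{where } v=\frac{U_g(\xi)+U'_g(\zeta)}{\sqrt2}.$$

*The distances.* Every point is within $\sigma=O(\eta(M+ra^2))$ of its base position, which is $\pm3e$, $\pm8e$ or $4v$. We use the expansion
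$$|\mathbf b+\mathbf p|=|\mathbf b|+\langle\mathbf b,\mathbf p\rangle/|\mathbf b|+O(|\mathbf p|^2),\qquad |\mathbf b|\ge1.$$
Since $|4v\pm3e|=5$, the following hold with error $O(\sigma^2)$:
$$|w-p_x|=5-t_j+\alpha,\qquad |w-q_y|=5+t_j+\beta,\qquad |p_x-q_y|=6,$$
$$|s^--p_x|=5-t_M,\quad |s^--q_y|=11-t_M,\quad |s^+-q_y|=5+t_1,\quad |s^+-p_x|=11+t_1.$$
Here
$$\alpha=2\eta-\kappa\Big(1-\cos\frac{2\pi(x[g]-\xi)}a\Big).$$
Thus $\alpha=2\eta$ if $x[g]=\xi$, and $\alpha\le0$ otherwise. The same holds for $\beta$, with $y[g]$ and $\zeta$.

Choose $\eta=c_0/(M+ra^2)^2$, where $c_0$ is a sufficiently small absolute constant. Then $\sigma\le1/100$ and all the errors are at most $\eta/100$. Round the coordinates to a grid of spacing $\Theta(\eta/r)$, fine enough to keep the errors below $\eta/50$.

Let $\chi$ be the point of the edge $p_xq_y$ at signed distance $t$ from its midpoint, toward $q_y$. With error at most $\eta/10$,
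$$d(\chi,w)=8+\min\{t-t_j+\alpha,\ t_j-t+\beta\},$$
$$d(\chi,s^-)=8+t-t_M,\qquad d(\chi,s^+)=8+t_1-t .$$

*An orthogonal triple exists.* Let it be $x,y,z^j$, and take $t=t_j$ on $p_xq_y$. Every witness with home $j$ has $\min\{\alpha,\beta\}\le0$. For every other witness, the minimum in the formula is at most $2\eta-3\eta$. The guards are within 8, up to the error, and all points $p_{x'},q_{y'}$ are within 4. Hence $ecc(\chi)\le8+\eta/10$.

*No orthogonal triple exists.* We show that every point $\chi$ has $ecc(\chi)\ge8+2\eta/5$.

First let $\chi$ lie on $p_xq_y$. For every $j$, some witness with home $j$ has $\alpha=\beta=2\eta$. If $|t-t_j|\le3\eta/2$ for some $j$, that witness is at distance at least $8+\eta/2-\eta/10$. Otherwise $t<t_1-3\eta/2$ or $t>t_M+3\eta/2$, and a guard is farther still.

For the other edges, call $s^-$ and the $p_x$ *left* points, and call $s^+$ and the $q_y$ *right* points. Every left point and every witness is farther than $8.5$ from $s^+$, because the base distances are at least $\sqrt{80}$. This handles edges with no right endpoint. Edges with no left endpoint are symmetric. On the edge $s^-s^+$, every witness is farther than $8.5$.

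There remain the edges $s^-q_y$ and, symmetrically, $p_xs^+$. On $s^-q_y$, put $t=3-d(\chi,q_y)$. A route through $s^-$ to a witness or to $s^+$ is longer than $8.5$. Routes through $q_y$ have the same lengths as before, and again $d(\chi,s^-)=8+t-t_M$ up to the error. The argument for $p_xq_y$, with any $x$, therefore applies.

*Conclusion.* By Lemma 2.1, the minimum diameter is at most $16+\eta/5$ in the first case and at least $16+4\eta/5$ in the second. The number of points satisfies
$$M\le n=O(ra^2M)=O(M^{1+2c/r}),$$
and $\eta=\Omega(n^{-2})$. After scaling, the coordinates are integers of $O(\log n)$ bits. For large $n$, the ratio of the two bounds exceeds $1+n^{-3}$. For a sufficiently large constant $r$, we have $n^{3-\varepsilon}=O(M^{3-\varepsilon/2})$, and the theorem follows from Lemma 2.2. $\square$

## 3 The Upper Bounds

This section shows where the lower bounds are tight. Lengths are integers bounded by a polynomial in $n$.

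### 3.1 Arbitrary Sources

The first bound is known [10, 16, 24]. We include its short proof because it matches Corollary 2.7.

**Theorem 3.1.** *k-SVET, k-SSET and k-MEST can be solved in time $O(mn\log n)$.*

*Proof.* Compute all distances, and fix an edge $pq$. Along it, each function $d(\chi,v)$ has at most two linear pieces, with slopes $1$ and $-1$. A sum of these functions has $O(n)$ pieces. So does their maximum over a set $U$, which is determined by the pairs $(d(p,u),d(q,u))$ that no other pair dominates. All pieces can be found by sorting. One sweep then minimizes each expression of Lemma 2.1 along the edge. $\square$

For MDST, Theorem 2.8 is tight for every size of the lengths.

**Theorem 3.2.** *On graphs of fixed treewidth with integer lengths at most $W$, MDST can be solved in time $(n\min\{W,n\})^{1+o(1)}$.*

*Proof.* For $W\ge n$, use Theorem 3.1. Otherwise, observe that the local minima of $ecc$ along an edge occur at multiples of $1/2$. Subdivide all edges into pieces of length $1/2$, and attach a pendant edge of length $W$ to every original vertex.

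The new graph has $O(nW)$ vertices and bounded treewidth. From every vertex of the subdivision, a farthest vertex is one of the new leaves. The radius is therefore $W+\min_\chi ecc(\chi)$. The radius of a weighted graph of fixed treewidth can be computed in almost linear time [3]. $\square$

### 3.2 k-MEST with Few Sources

Theorem 2.6 needs only two sources for k-SSET. For k-MEST the situation is different. Let $\omega<2.38$ be such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. The proof below uses the bucketing method of Matoušek [19].

**Theorem 3.3.** *Given the distance matrix, k-MEST can be solved in time $\tilde O(k^{2/3}n^{2+\omega/3})$. For fixed $k$, this is $O(n^{2.8})$.*

*Proof.* Along an edge, $ecc_S$ has slopes $\pm1$, and $ecc$ changes at rate at most 1. Moving downhill in $ecc_S$ therefore never increases $ecc_S+ecc$. It suffices to examine the endpoints and the $O(k)$ local minima of $ecc_S$ on each edge. All of these lie at multiples of $1/2$.

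By binary search, evaluating $ecc$ at such a point of $pq$ takes $O(\log n)$ queries. Each asks whether some $v$ has both $d(p,v)>R$ and $d(q,v)>R'$.

For each vertex, sort $V$ by decreasing distance from it, and cut the list into $g$ buckets of size $O(n/g)$. Form the $ng\times n$ incidence matrix of all prefixes that consist of whole buckets. Multiplying it by its transpose takes time $O(g^2n^\omega)$ and tells us which pairs of these prefixes intersect.

A query now takes one table lookup and a direct test of the vertices in two buckets. The total time is $\tilde O(g^2n^\omega+kn^3/g)$. Take $g=\lceil(kn^{3-\omega})^{1/3}\rceil$. $\square$

## 4 Conclusion

Under SETH, and with the number of sources part of the input, the three tractable k-source problems have complexity $(mn)^{1\pm o(1)}$ at every density. The same holds for the minimum diameter spanning tree and the absolute center. Computing distances is not the only obstacle, since on dense graphs the search for the root remains cubic when the distances are given. Neither a constant treewidth nor, for MDST, a constant Euclidean dimension gives a saving in the exponent that is independent of that constant.

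The bounds of order $mn$ use lengths of order $n$, and they do not determine the complexity for unit lengths. We have also not determined the complexity of k-SVET for fixed $k$, or the exponent of Euclidean MDST in any particular dimension.

## References

[1] A. Abboud, M. H. Bateni, V. Cohen-Addad, Karthik C. S., and S. Seddighin. On complexity of 1-center in various metrics. arXiv:2112.03222, 2021.

[2] A. Abboud, F. Grandoni, and V. Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP and diameter. In *Proceedings of SODA*, 2015.

[3] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proceedings of SODA*, 2016.

[4] U. Agarwal and V. Ramachandran. Fine-grained complexity for sparse graphs. In *Proceedings of STOC*, 2018.

[5] G. Barequet and S. Har-Peled. Polygon containment and translational min-Hausdorff-distance between segment sets are 3SUM-hard. *International Journal of Computational Geometry and Applications*, 11, 2001.

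[6] S. Cabello, D. Garijo, A. Kalb, F. Klute, I. Parada, and R. I. Silveira. Algorithms for distance problems in continuous graphs. In *Proceedings of WADS*, 2025. arXiv:2503.07769.

[7] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *Proceedings of ITCS*, 2016.

[8] T. M. Chan. Semi-online maintenance of geometric optima and measures. *SIAM Journal on Computing*, 32, 2003.

[9] H. S. Connamacher and A. Proskurowski. The complexity of minimizing certain cost metrics for k-source spanning trees. *Discrete Applied Mathematics*, 131, 2003.

[10] P. Fragopoulou, S. D. Nikolopoulos, and L. Palios. Multi-source trees: Algorithms for minimizing eccentricity cost metrics. In *Proceedings of ISAAC*, 2005.

[11] S. L. Hakimi. Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, 12, 1964.

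[12] R. Hassin and A. Tamir. On the minimum diameter spanning tree problem. *Information Processing Letters*, 53, 1995.

[13] J.-M. Ho, D. T. Lee, C.-H. Chang, and C. K. Wong. Minimum diameter spanning trees and related problems. *SIAM Journal on Computing*, 20, 1991.

[14] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[16] O. Kariv and S. L. Hakimi. An algorithmic approach to network location problems. I: The p-centers. *SIAM Journal on Applied Mathematics*, 37, 1979.

[17] D. W. Krumme and P. Fragopoulou. Minimum eccentricity multicast trees. *Discrete Mathematics and Theoretical Computer Science*, 4:157–172, 2001.

[18] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA*, 2018.

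[19] J. Matoušek. Computing dominances in $E^n$. *Information Processing Letters*, 38, 1991.

[20] H. B. McMahan and A. Proskurowski. Multi-source spanning trees: Algorithms for minimizing source eccentricities. *Discrete Applied Mathematics*, 137, 2004.

[21] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, 2010.

[22] L. Roditty and V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In *Proceedings of STOC*, 2013.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

[24] B. Y. Wu. An improved algorithm for the k-source maximum eccentricity spanning trees. *Discrete Applied Mathematics*, 143, 2004.
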